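# Patch for the Horizon: Exact Risk and Optimal Patch Length in Attention-Based Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patch-based forecasters cut a history of $L$ observations into blocks of length $p$. Existing theory chooses $p$ by minimizing an upper bound on prediction error, which gives $p=\sqrt L$ at every horizon when approximation errors are comparable. We determine the leading term of the risk itself for fixed-weight patch attention trained by least squares on overlapping windows of one Gaussian series. A weight across patches costs $D$ times as much as a weight within a patch, where $D$ is an explicit sum of products of autocorrelations. For state-space models we also find the exact cost of surplus heads, and hence the risk-minimizing patch length for every fixed head count. It is $\sqrt L$ for one-step forecasts and $\sqrt{DL}$ for one head. For persistent series and a long horizon $H$, it is proportional to $\sqrt{LH}$, and balanced patches lose an unbounded factor. A rule computed from one ordinary regression attains the risk of the best patch length.

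## 1 INTRODUCTION

Many attention-based forecasters read a window of $L$ observations as roughly $L/p$ tokens of length $p$ (Nie et al., 2023; Das et al., 2024). The user has to choose $p$, and experiments suggest that the right choice depends on how far ahead one forecasts. Yehya et al. (2026), for example, find that decoder-only models prefer longer patches at longer horizons.

Chen, Chen, and Wang (2026) made this choice a statistical problem. They showed that $m$ heads with fixed attention weights represent exactly the $(L/p)\times p$ coefficient matrices of rank at most $m$. They then bounded the least-squares error by a multiple of the approximation error plus a multiple of $m(L/p+p-m)/n$, where $n$ is the number of training windows. The second term is smallest at the balanced length $\sqrt L$.

As those authors note, the minimizer of a bound need not minimize the risk, and their criterion cannot be computed from data. The multiplier of their estimation term also grows linearly in $L$, so the bound does not establish an advantage over unrestricted regression. Finally, its estimation term has the same minimizer at every horizon, while the best patch length in their baseline simulations tends to grow with the horizon.

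We compute the risk of the same estimator with its leading constant. The two kinds of parameters turn out to have different prices. Forecast errors from overlapping windows are serially correlated, and this correlation affects a regression coefficient only if its regressor is serially correlated too. The $p$ within-patch weights act on consecutive lags, which become nearly white after orthogonalization. The $L/p$ across-patch weights act on values a whole patch apart, and orthogonalizing those values leaves their short-range correlation in place. Each of these weights can cost up to $H$ times more.

The main difficulty arises when there are more heads than the target needs. A surplus head fits noise by solving a nonconvex problem in which neighboring patches are correlated, so a singular value decomposition does not give its cost. We show that the cost is nevertheless the edge of a Marchenko–Pastur law determined by the spectrum of the forecast error.

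Our contributions are **(i)** a first-order risk formula for general Gaussian series when every head is needed, **(ii)** the risk for state-space models with any fixed number of heads, **(iii)** the risk-minimizing patch length, including a $\sqrt{LH}$ law for persistent series, and **(iv)** an asymptotically efficient selection rule that trains no attention model.

**Related work.** The model, the estimator, and the question come from Chen et al. (2026). Low-rank reshapes also appear in system identification and matrix denoising (Paleologu et al., 2018; Cai et al., 2022). First-order risks of unrestricted autoregressions were obtained by Shibata (1980), and for multistep prediction by Bhansali (1996) and Ing (2003), with $o(\sqrt n)$ lags. The factor $D$ has the form of Bartlett's (1946) variance correction. Our local analysis uses the tangent cones of Chernoff (1954) and the trace penalty of Takeuchi (1976). In isotropic models, surplus rank is known to cost extreme Wishart eigenvalues (Fukumizu, 1999; Gavish and Donoho, 2014). We handle dependence with a martingale coupling in the spirit of Eldan et al. (2020) and the matrix inequalities of Bandeira et al. (2023). What is new is the unequal cost of the two factors, the cost of surplus heads under serial dependence, and the resulting patch-length laws.

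## 2 PATCH ATTENTION ON OVERLAPPING WINDOWS

Let $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ be the Wold representation of a centered stationary Gaussian series, with unit-variance innovations. Write $z=e^{-i\omega}$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$ unless another measure is shown. We assume that the spectral density $f=|\psi(z)|^2$ is bounded above and away from zero, and choose units so that $1\le f\le\chi$.

The best forecast of $X_{t+H}$ from the whole past, and its error, are
$$
y_t=\sum_{\ell\ge0}\beta_\ell X_{t-\ell},\qquad e_t=X_{t+H}-y_t=\sum_{j<H}\psi_j\varepsilon_{t+H-j}.
$$
The error has spectral density $g=|\sum_{j<H}\psi_jz^j|^2$ and variance $\sigma^2=\int g\ge1$. Its autocorrelations $\rho_e(k)$ vanish for $|k|\ge H$. By Cauchy–Schwarz, $\bar g=\max g$ is at most $H\sigma^2$.

Let $x_t=(X_t,\ldots,X_{t-L+1})^\top$. For $1\le p\le L$, put $N=\lfloor L/p\rfloor$ and
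$$
Z_{t,p}[j,s]=X_{t-jp-s},\qquad 0\le j<N,\quad 0\le s<p.
$$
An incomplete oldest patch is dropped, so $p$ need not divide $L$. Head $a$ maps each patch to a value using $v_a\in\mathbb R^p$, and combines the values using attention weights $u_a\in\mathbb R^N$. The forecast is $\langle B,Z_{t,p}\rangle_{\mathrm F}$, where $B=\sum_{a\le m}u_av_a^\top$ ranges over the set $\mathcal M_m(p)$ of matrices of rank at most $m$. We identify $B$ with a vector in $\mathbb R^L$ by reading it row by row and padding with zeros.

The estimator is any global minimizer
$$
\widehat B_p\in\operatorname*{arg\,min}_{B\in\mathcal M_m(p)}\frac1n\sum_{t=1}^n\{X_{t+H}-\langle B,Z_{t,p}\rangle_{\mathrm F}\}^2 .
$$
Let $b^\circ$ be the coefficient vector of the best linear forecast from $x_t$, and let $\|a\|_\Gamma^2=\operatorname{Var}(a^\top x_t)$. The excess risk on an independent test window and the approximation error are
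$$
\mathcal R_m(p)=\|\widehat B_p-b^\circ\|_\Gamma^2,\qquad A_m(p)=\min_{B\in\mathcal M_m(p)}\|B-b^\circ\|_\Gamma^2 .
$$

Limits are taken as $L\to\infty$. The process and $n,H,m$ may depend on $L$. With $K=\max\{2,\chi,H,m\}$ and a sufficiently large universal constant $c_0$, we assume
$$
K^{c_0}\Big\{\frac{L\log^3L}{n}+\|\beta-b^\circ\|_1\Big\}\to0. \tag{1}
$$
For a fixed state-space model, horizon, and head count, this says only that $n\gg L\log^3L$.

## 3 FORECAST HORIZON AND ESTIMATION LOSS

### 3.1 The Risk When Every Head Is Needed

Suppose that $A_m(p)$ is attained at a matrix of rank $m$, with $m$th singular value $s_p$ and right singular vectors $V\in\mathbb R^{p\times m}$. The vector $\mathbf y_t=\operatorname{vec}(Z_{t,p}V)$ lists the values of all patches in all heads. Define
$$
D_p=\sum_{|k|<H}\rho_e(k)\,\frac{\operatorname{tr}\{\operatorname{Cov}(\mathbf y_0)^{-1}\operatorname{Cov}(\mathbf y_k,\mathbf y_0)\}}{mN}.
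$$
The fraction is an average lag-$k$ autocorrelation of the values. We have $0<D_p\le H$, and $D_p=1$ when $H=1$.

**Theorem 1 (First-order risk).** *Assume (1), and let $\mathcal P_L$ be a set of patch lengths as above such that*
$$
K^{c_0}\Big\{\frac1L+\max_{p\in\mathcal P_L}\frac{A_m(p)+(N+p)/n}{s_p^2}\Big\}\to0. \tag{2}
$$
*Then, uniformly over $p\in\mathcal P_L$,*
$$
\mathcal R_m(p)=A_m(p)+\frac{m\sigma^2}{n}\,(p+D_pN)+o_P\Big\{A_m(p)+\frac{N+p}{n}\Big\}.
$$

The target may use lags throughout the window, and either leading term may dominate. At $H=1$, the theorem shows that the criterion of Chen et al. (2026) is asymptotically exact, with constants $1$ and $\sigma^2$. At longer horizons, parameter counts no longer determine the estimation error. The proof is in Appendix C.

### 3.2 State-Space Models and Surplus Heads

We now take $\psi(z)=\theta(z)/(1-\lambda z)$. Here $\theta$ is a real rational function of bounded degree, and $\theta$ and $1/\theta$ are bounded, uniformly in $L$, on a fixed disc of radius greater than one. We consider two regimes.

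- **(F) Fixed system.** We have $\lambda=0$, both $\theta$ and $H$ are fixed, and $\beta\ne0$. This covers every Gaussian state-space model of Chen et al. (2026) with a nonzero forecast.
- **(P) Persistent system.** We have $\lambda\uparrow1$, $H\to\infty$, $H(1-\lambda)\to h\in[0,\infty)$, and $H\log^6L=o(L)$. Thus $h$ measures the horizon in units of the correlation time.

In both regimes $m$ is fixed, $K^{c_0}L\log^3L=o(n)$, and $\log n=O(\log L)$. Condition (1) then holds. One head represents the target with negligible error once $p\gg\log L$, and the other $m-1$ heads are surplus.

Let $\rho_y$ be the autocorrelation function of the forecast $y_t$. Define
$$
D=\sum_{|k|<H}\rho_e(k)\rho_y(k),\qquad
\Lambda(N,p)=\inf_{x>\bar g}\Big\{Nx+p\int\frac{xg}{x-g}\Big\},
$$
$$
\Psi_m(p)=\sigma^2\Big(p+D\,\frac Lp\Big)+(m-1)\,\Lambda\Big(\frac Lp,p\Big). \tag{3}
$$

**Theorem 2 (Risk with surplus heads).** *Assume (F) or (P), and put $q=\lceil H\log^2L\rceil$.*

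*(a) For every fixed $C>1$, uniformly over $C^{-1}\le p/\sqrt{LH}\le C$,*
$$
n\mathcal R_m(p)=\{1+o_P(1)\}\Psi_m(p).
$$
*If $m=1$, this holds uniformly over $q\le p\le L$.*

*(b) For every $m$, uniformly over $1\le p\le L$,*
$$
n\mathcal R_m(p)\ge\{1-o_P(1)\}\times\begin{cases}\Psi_1(p),&p\ge q,\\ \sigma^2DL/(2q),&p<q.\end{cases}
$$

The definition of $\Lambda$ gives $N\bar g+p\sigma^2\le\Lambda(N,p)\le(\sqrt{N\bar g}+\sqrt{p\sigma^2})^2$. The useful head pays $\sigma^2D$ per patch, which is the average of $g$ under the spectrum of the forecast. A surplus head pays at least the maximum of $g$ per patch.

## 4 CHOOSING PATCH LENGTH

### 4.1 The Risk-Minimizing Patch Length

Let $p^\star$ minimize the realized risk $\mathcal R_m(p)$ over $1\le p\le L$.

**Theorem 3 (Optimal patch length).** *Assume (F) or (P). The function $\Psi_m$ has a unique minimizer $p_m>0$, and in probability*
$$
p^\star/p_m\to1,\qquad n\mathcal R_m(p^\star)/\Psi_m(p_m)\to1 .
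$$
*A possibly random patch length $\tilde p$ satisfies $\mathcal R_m(\tilde p)/\mathcal R_m(p^\star)\to1$ in probability if and only if $\tilde p/p_m\to1$ in probability.*

For one head,
$$
p_1=\sqrt{DL},\qquad \mathcal R_1(p^\star)\sim\frac{2\sigma^2\sqrt{DL}}n .
$$
For $H=1$, formula (3) becomes $\sigma^2\{m(p+L/p)+2(m-1)\sqrt L\}$. Balanced patches are then optimal for every system and head count, and each surplus head costs twice as much as the useful one.

At other horizons the optimum can move in either direction. For an AR(1) series with coefficient $\varphi$,
$$
D=\frac{1+\varphi^2}{1-\varphi^2}-\frac{2H\varphi^{2H}}{1-\varphi^{2H}} .
$$
With $\varphi=0.95$ and $H=12$, we get $p_1\approx3.1\sqrt L$, and balanced patches have about $1.7$ times the optimal excess risk. With $H=2$ and $\psi(z)=1-z/2+0.01z^2/(1-0.9z)$, we get $D=0.28$ and $p_1\approx0.53\sqrt L$.

When the horizon grows, the order of the optimal patch length changes.

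**Corollary 4 (The $\sqrt{LH}$ law).** *Under (P), there is a constant $c_m(h)>0$, depending only on $m$ and $h$, such that in probability*
$$
\frac{p^\star}{\sqrt{LH}}\to c_m(h),\qquad \frac{\mathcal R_m(\lfloor\sqrt L\rfloor)}{\mathcal R_m(p^\star)}\to\infty .
$$
*For one head, $c_1(0)=1$, and $c_1(h)^2=1/h-2/(e^{2h}-1)$ for $h>0$.*

Take $m=1$ and $h=0$. If $q\le\sqrt L$, Theorem 2 shows that balanced patches lose a factor asymptotic to $\sqrt H/2$. The best patch length improves on unrestricted regression, which is the case $p=L$, by a factor asymptotic to $\frac12\sqrt{L/H}$. The benefit of patching therefore depends on how many horizons fit into the window.

### 4.2 Selection from the Training Series

Regress $X_{t+H}$ on $x_t$ by ordinary least squares, using the same $n$ windows. Compute the sample autocovariances of the residuals and fitted values at lags below $H$. Use them in place of those of $e_t$ and $y_t$ in $D$, $\sigma^2$, and $g$, taking the positive part of the estimated $g$. Let $\widehat p$ be the integer nearest to the minimizer of the resulting version of (3). For one head, this rounds $(L\widehat D)^{1/2}$. If the result is undefined or lies outside $[1,L]$, set $\widehat p=L$.

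**Theorem 5 (Efficient selection).** *Under (F) or (P), $\mathcal R_m(\widehat p)/\min_{1\le p\le L}\mathcal R_m(p)\to1$ in probability.*

## 5 SCOPE

The results concern Gaussian data, one forecast horizon, fixed attention weights, and global least-squares minimizers. They do not cover content-dependent attention or early stopping. The exponent $c_0$ is not optimized, so regime (P) requires $n/L$ to exceed a power of the correlation time. The window length is treated as given.

The effect of the horizon comes from overlap among training windows. The simulations of Chen et al. (2026) take a limited number of windows from independent series and stop training early. The decoders of Yehya et al. (2026) tie input patches to output patches. Neither experiment tests our formulas, and we report no simulations of our own.

## 6 CONCLUSION

We have determined the first-order risk of fixed-weight patch attention and, for state-space models, the patch length that minimizes it. Balanced patches are optimal one step ahead. Further ahead, serially correlated errors change the price of each additional token, and for persistent series the optimal length grows like $\sqrt{LH}$. One ordinary regression suffices to estimate it. Whether the same law holds for content-dependent attention remains open.

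---

# Supplementary Materials

## A GUIDE AND NOTATION

- Appendix B replaces the regression score by a Gaussian vector, for all patch lengths at once.
- Appendix C expresses the risk through a tangent cone and proves Theorem 1.
- Appendices D and E compute the costs of the useful head and the surplus heads.
- Appendix F proves the remaining results.

A filter $a$ is identified with $a(z)=\sum_\ell a_\ell z^\ell$. Thus $\mathbb R^p$ is the space of polynomials of degree below $p$, or of matrices supported on the first row, and $uv^\top$ is $u(z^p)v(z)$. We write $\mathcal U\otimes\mathcal V$ for the span of these products over $u\in\mathcal U$ and $v\in\mathcal V$. The norm $\|a\|$ is Euclidean, and $\|a\|_{(p)}$ is the operator norm of the $N\times p$ reshape of the first $Np$ entries.

With $\tilde e_t=X_{t+H}-x_t^\top b^\circ$, define
$$
Q(a)=\int f|a|^2,\qquad \Omega(a)=\int gf|a|^2,
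$$
$$
\widehat Q(a)=\frac1n\sum_{t=1}^n(a^\top x_t)^2,\qquad G(a)=\frac1{\sqrt n}\sum_{t=1}^n\tilde e_t\,a^\top x_t .
$$
The same letters denote the associated bilinear forms, matrices, and vectors. We have $Q(a)=\|a\|_\Gamma^2$, $\|a\|^2\le Q(a)\le\chi\|a\|^2$, and $\Omega\le\bar gQ$. Up to a constant, the training loss at $b^\circ+a$ is $\widehat Q(a)-2n^{-1/2}G(a)$. Orthogonality of filters and the projections $P_{\mathcal S}$ refer to $Q$ unless stated otherwise.

Let $\epsilon$ be the quantity in braces in (1). For Theorem 1, add to it the quantity in braces in (2). Put $\eta=\epsilon^{1/8}$. We write $a\lesssim b$ if $a\le K^Cb$ for a universal $C$. Only finitely many such exponents occur, and $c_0$ is chosen so that $K^C\sqrt\eta\to0$ for each. Note that $\sigma^2,\bar g\lesssim1$.

For a centered Gaussian vector $\Xi\in\mathbb R^L$ with covariance $\Omega$ and a cone $\mathcal C\subset\mathbb R^L$, set
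$$
\Phi(\mathcal C)=\sup_{a\in\mathcal C}\{2\Xi(a)-Q(a)\}=\Big(\sup_{a\in\mathcal C,\ Q(a)\le1}\Xi(a)\Big)^2 .
$$
The last supremum is over Gaussian variables of variance at most $\bar g$. By Gaussian concentration, for any deterministic family of $O(L)$ cones, with probability tending to one,
$$
\max_{\mathcal C}\big|\sqrt{\Phi(\mathcal C)}-\sqrt{\mathbb E\Phi(\mathcal C)}\big|\le C\sqrt{\bar g\log L}. \tag{4}
$$

## B GAUSSIAN APPROXIMATION FROM ONE TRAJECTORY

**Lemma 6 (Coupling).** *On an extension of the probability space, $\Xi$ can be chosen so that, with probability tending to one, for all $a\in\mathbb R^L$ and $1\le p\le L$,*
$$
|\widehat Q(a)-Q(a)|\le\eta Q(a),\qquad \|G-\Xi\|_{(p)}\le\eta\sqrt{N+p},\qquad \|\Xi\|_{(p)}\lesssim\sqrt{N+p}. \tag{5}
$$

*Proof. Step 1: a uniform bound.* Let $\zeta$ be standard Gaussian and $\mathcal A$ a bounded set of matrices. Integrating the tail bound in Theorem 3.1 of Krahmer et al. (2014) gives
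$$
\mathbb E\sup_{M\in\mathcal A}\big|\|M\zeta\|^2-\|M\|_{\mathrm F}^2\big|\le C(\gamma+d_{\rm op})(\gamma+d_{\mathrm F}).
$$
Here $d_{\rm op}$ and $d_{\mathrm F}$ are the radii of $\mathcal A$ in the two norms, and $\gamma$ is Dudley's entropy integral in operator norm.

Write $\|a\|_\infty=\max_{|z|=1}|a(z)|\le\sqrt L\|a\|$. For $L$ standard Gaussian coefficients, this norm has mean at most $C\sqrt{L\log L}$. By the dual Sudakov inequality and a volume bound, the $\|\cdot\|_\infty$-entropy of the Euclidean unit ball at scale $t$ is at most
$$
\min\{CL\log L/t^2,\ L\log(1+2\sqrt L/t)\}.
$$
Its entropy integral is therefore at most $C\sqrt{L\log^3L}$. Hence every linear map $M(a)$ with $\|M(a)\|_{\mathrm F}\lesssim\|a\|$ and $\|M(a)\|_{\rm op}\lesssim n^{-1/2}\|a\|_\infty$ satisfies
$$
\mathbb E\sup_{\|a\|\le1}\big|\|M(a)\zeta\|^2-\|M(a)\|_{\mathrm F}^2\big|\lesssim\sqrt\epsilon. \tag{6}
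$$

Write $(a^\top x_t)_{t\le n}=Y(a)\zeta$ and $(\tilde e_t)_{t\le n}=R\zeta$ with deterministic matrices. The norm of a stationary covariance matrix is at most the supremum of its spectral density. Thus $\|Y(a)\|_{\rm op}\le\sqrt\chi\|a\|_\infty$ and $\|R\|_{\rm op}\lesssim1$, while $\|Y(a)\|_{\mathrm F}^2=nQ(a)$. Applying (6) to $Y(a)/\sqrt n$, followed by Markov's inequality, proves the first claim.

*Step 2: the covariance of the score.* Since $e_t$ is independent of $(X_s)_{s\le t}$, the product $\mathbb E(e_t\,a^\top x_s)\,\mathbb E(e_s\,a^\top x_t)$ vanishes for all $s,t$. Wick's formula gives
$$
\operatorname{Var}\Big(\frac1{\sqrt n}\sum_{t=1}^n e_t\,a^\top x_t\Big)=\sigma^2\sum_{|k|<H}\Big(1-\frac{|k|}n\Big)\rho_e(k)\,Q(z^ka,a).
$$
This differs from $\Omega(a)$ by at most $H^2\sigma^2Q(a)/n$. The series $\tilde e_t-e_t$ has spectral density at most $\chi\epsilon^2$, so its contribution to $G(a)$ has variance at most $2\chi\epsilon^2Q(a)$. It follows that $\|\operatorname{Cov}(G)-\Omega\|_{\rm op}\lesssim\epsilon$.

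*Step 3: the coupling.* We have $G(a)=\zeta^\top M(a)\zeta$, where
$$
M(a)=\frac{R^\top Y(a)+Y(a)^\top R}{2\sqrt n}.
$$
This map satisfies the conditions of (6), and $\operatorname{tr}M(a)=\mathbb EG(a)=0$. Realize $\zeta$ as the endpoint $W_1$ of a Brownian motion. By Itô's formula,
$$
G(a)=2\int_0^1\{M(a)W_s\}^\top dW_s .
$$
The covariation density of this vector martingale is the form $\Sigma_s(a)=4\|M(a)W_s\|^2$, with mean $2s\operatorname{Var}G(a)$. By (6), Brownian scaling, and Step 2,
$$
I=\int_0^1\|\Sigma_s-2s\Omega\|_{\rm op}\,ds\qquad\text{satisfies}\qquad\mathbb EI\lesssim\sqrt\epsilon .
$$
Thus $I\le\eta^2/32$ with probability tending to one.

By the representation theorem for continuous martingales, $G=\int_0^1\Sigma_s^{1/2}d\widetilde W_s$ for a Brownian motion $\widetilde W$ on an extended space. Define $\Xi=\int_0^1(2s\Omega)^{1/2}d\widetilde W_s$, which has the required law. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_{\rm op}^2\le\|A-B\|_{\rm op}$. For $\|a\|=1$, the quadratic variation of $(G-\Xi)(a)$ is therefore at most $I$, and
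$$
\mathbb P\big\{(G-\Xi)(a)>\tfrac12\eta\sqrt{N+p},\ I\le\eta^2/32\big\}\le e^{-4(N+p)} .
$$
The norm $\|\cdot\|_{(p)}$ is at most twice a maximum over $9^{N+p}$ unit matrices $uv^\top$. Since $N+p\ge\sqrt L$, a union bound over these matrices and over $p$ proves the second claim. The same nets prove the third. ∎

## C RISK AND TANGENT CONES

### C.1 A deterministic expansion

**Lemma 7 (Risk near a low-rank matrix).** *Let $B_*$ have rank $1\le r\le m$, $r$th singular value $s$, column space $\mathcal U$, and row space $\mathcal V$. Put*
$$
T=\mathcal U\otimes\mathbb R^p+\mathbb R^N\otimes\mathcal V,\qquad \mathcal C=T+\mathcal M_{m-r}(p),
$$
*and let $E=B_*-b^\circ$ and $\tau^2=Q(E)+(N+p)/n$. Suppose that $\tau\le\eta s$ and that $|Q(E,\Delta)|\le\eta\tau\|\Delta\|_\Gamma$ for all $\Delta\in\mathcal C$. On the event (5),*
$$
\big|\mathcal R_m(p)-Q(E)-\Phi(\mathcal C)/n\big|\lesssim\sqrt\eta\,\tau^2 .
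$$

*Proof.* Moving from $B_*$ to $B_*+\Delta$ lowers the training loss by
$$
\widehat J(\Delta)=2n^{-1/2}G(\Delta)-2\widehat Q(E,\Delta)-\widehat Q(\Delta).
$$
Let $J(\Delta)=2n^{-1/2}\Xi(\Delta)-Q(\Delta)$. Its maximum on $\mathcal C$ is $J^*=\Phi(\mathcal C)/n$.

Both $\widehat\Delta=\widehat B_p-B_*$ and all elements of $\mathcal C$ have rank at most $2m$. For such matrices, (5) gives $n^{-1/2}\{|G(\Delta)|+|\Xi(\Delta)|\}\lesssim\tau\|\Delta\|$. Since $\widehat J(\widehat\Delta)\ge0$, we get $\|\widehat\Delta\|\lesssim\tau$. Likewise, a maximizer of $J$ on $\mathcal C$ has norm $\lesssim\tau$.

Write $B_*=\operatorname{diag}(S,0)$ in its singular bases. Then $\mathcal C=\{\Delta:\operatorname{rank}\Delta_{22}\le m-r\}$. For $\|\Delta\|\le s/2$,
$$
\operatorname{rank}(B_*+\Delta)=r+\operatorname{rank}\{\Delta_{22}-\Delta_{21}(S+\Delta_{11})^{-1}\Delta_{12}\}.
$$
Subtracting the product term from the lower right block turns a feasible $\Delta$ into some $\Delta'\in\mathcal C$, and adding it reverses the map. If either has norm $\lesssim\tau$, then $\|\Delta-\Delta'\|\lesssim\tau^2/s\le\eta\tau$, and the difference has rank at most $r$. By (5) and the assumption on $E$,
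$$
|\widehat J(\Delta)-J(\Delta')|+|Q(E+\Delta)-Q(E)-Q(\Delta')|\lesssim\eta\tau^2 . \tag{7}
$$

Compare $\widehat\Delta$ with the feasible point corresponding to the maximizer of $J$. By (7), $J^*-J(\widehat\Delta')\lesssim\eta\tau^2$. The definition of $\Phi$ gives $n^{-1/2}\Xi(\widehat\Delta')\le\sqrt{J^*}\|\widehat\Delta'\|_\Gamma$, so
$$
\big(\sqrt{J^*}-\|\widehat\Delta'\|_\Gamma\big)^2\le J^*-J(\widehat\Delta')\lesssim\eta\tau^2 .
$$
Thus $|Q(\widehat\Delta')-J^*|\lesssim\sqrt\eta\,\tau^2$, and (7) finishes the proof. ∎

### C.2 The cost of a subspace

For a subspace $\mathcal S$, define $\operatorname{cost}(\mathcal S)=\mathbb E\Phi(\mathcal S)=\operatorname{tr}(P_{\mathcal S}\,g)$, where $g$ acts by multiplication on $L^2(f)$. Then
$$
\operatorname{cost}(\mathcal S)=\sigma^2\sum_{|k|<H}\rho_e(k)\operatorname{tr}(P_{\mathcal S}z^kP_{\mathcal S}). \tag{8}
$$
The traces for $k$ and $-k$ agree. Removing one dimension changes the cost by at most $\bar g$.

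Let $\mathcal S_1,\mathcal S_2$ have principal angles $\vartheta_i$. The nonzero eigenvalues of $P_{\mathcal S_1}+P_{\mathcal S_2}-P_{\mathcal S_1+\mathcal S_2}$ are among $\pm\cos\vartheta_i$. Therefore
$$
|\operatorname{cost}(\mathcal S_1+\mathcal S_2)-\operatorname{cost}(\mathcal S_1)-\operatorname{cost}(\mathcal S_2)|\le2\bar g\sum_i\cos\vartheta_i . \tag{9}
$$

*Proof of Theorem 1.* Take $B_*$ to be the minimizer defining $A_m(p)$. Then $\mathcal C=T$, and the first-order condition gives $Q(E,\Delta)=0$ on $T$. By (2), Lemma 7 applies. Let $u_a,v_a$ be the singular vectors, and put $\mathcal S_1=\mathcal U\otimes\mathbb R^p$ and $\mathcal S_2=\mathbb R^N\otimes\mathcal V$.

*Across patches.* By (8) and the definition of $D_p$, $\operatorname{cost}(\mathcal S_2)=m\sigma^2D_pN$.

*Within patches.* The filters $z^su_a(z^p)$ form a Euclidean orthonormal basis of $\mathcal S_1$. For $k\ge1$, consider the map that multiplies such a filter by $z^k$ when $s+k<p$ and sends it to zero otherwise. It is nilpotent and has $Q$-norm at most $\sqrt\chi$. It differs from $P_{\mathcal S_1}z^kP_{\mathcal S_1}$ by an operator of rank at most $mk$. Hence $|\operatorname{tr}(P_{\mathcal S_1}z^kP_{\mathcal S_1})|\le mk(1+\sqrt\chi)$, and (8) gives $|\operatorname{cost}(\mathcal S_1)-m\sigma^2p|\lesssim1$.

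*Interaction.* The inner product of $z^su_a(z^p)$ and $z^{jp}v_b(z)$ is the Fourier coefficient of $f\,u_a(z^p)\overline{v_b(z)}$ at index $jp-s$. These indices are distinct, and $\int|u_a(z^p)v_b(z)|^2=1$. By Parseval's identity, the squared inner products sum to at most $m^2\chi^2$. Both Gram matrices dominate the identity, so $\sum_i\cos^2\vartheta_i\le m^2\chi^2$. Thus $\sum_i\cos\vartheta_i\lesssim\sqrt p$.

Equations (9) and (4) now give
$$
|\Phi(T)-m\sigma^2(p+D_pN)|\lesssim\sqrt{(N+p)\log L}
$$
for all $p\in\mathcal P_L$, with probability tending to one. By (2) and $N+p\ge\sqrt L$, this error is $o(N+p)$. ∎

## D THE USEFUL HEAD IN A STATE-SPACE MODEL

From here on, assume (F) or (P). Constants may depend on the fixed parameters of the regime, and statements are uniform over $p\ge q$. Note that $p/H\to\infty$ and $\chi\le n\le L^{O(1)}$. Since $\psi$ is rational of bounded degree, Hankel matrices formed from its coefficients, or from the autocovariances of $X$, have bounded rank.

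Let $\nu_L$ be the distribution of $g/\bar g$ under the probability measure $g\,d\omega/(2\pi\sigma^2)$. Then
$$
\Lambda(N,p)=\inf_{x>1}\Big\{N\bar gx+p\sigma^2\int\frac x{x-t}\,d\nu_L(t)\Big\}. \tag{10}
$$

**Lemma 8 (Limiting quantities).** *There are constants $C,c>0$ and $\rho<1$ with $|\beta_\ell|\le C\rho^\ell$ and $\|\beta\|\ge c$. Moreover,*
$$
D/H\to d>0,\qquad \bar g/(H\sigma^2)\to\kappa>0,\qquad \nu_L\Rightarrow\nu,
$$
*where $\nu\{0\}=0$ and $1\in\operatorname{supp}\nu$. Under (P), these limits depend only on $h$, and $d=1/h-2/(e^{2h}-1)$, with $d=1$ at $h=0$.*

*Proof.* The forecast satisfies $\psi(z)\beta(z)=\sum_{j\ge0}\psi_{H+j}z^j$, and $\sigma^2D=\Omega(\beta)/Q(\beta)$. Under (F), $\beta$ is a fixed nonzero rational function without poles in the closed unit disc, and all claims follow.

Under (P), put $\alpha=\theta(1/\lambda)$, whose modulus is bounded above and below. The function $\psi-\alpha/(1-\lambda z)$ is uniformly bounded on a disc of radius greater than one. Hence $\psi_j=\alpha\lambda^j+O(\rho^j)$. On a slightly smaller disc, uniformly,
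$$
\theta(z)\beta(z)=\alpha\lambda^H+o(1). \tag{11}
$$
This proves the claims about $\beta$. It also shows that $f|\beta|^2$ is uniformly $1+o(1)$ times an AR(1) density with coefficient $\lambda$. Riemann sums now give
$$
D\sim\sum_{|k|<H}\rho_e(k)\lambda^{|k|}\sim H\,\frac{2\int_0^1se^{-2hs}ds}{\int_0^1e^{-2hs}ds}=Hd,
$$
$$
\frac{g(\omega/H)}{H\sigma^2}\to g_h(\omega)=\frac{|\int_0^1e^{-(h+i\omega)s}ds|^2}{\int_0^1e^{-2hs}ds}.
$$
Since $g(0)\le\bar g\le(\sum_{j<H}|\psi_j|)^2$, we get $\kappa=g_h(0)$. By Plancherel's identity, $g_h/(2\pi)$ is a probability density on $\mathbb R$. Scheffé's lemma shows that $\nu_L$ converges to the distribution of $g_h/\kappa$ under this density, which has the stated properties. ∎

Let $\beta^{(p)}\in\mathbb R^p$ be the truncation of $\beta$. Since $b^\circ$ is the projection of $\beta$ on $\mathbb R^L$, both $\|\beta-b^\circ\|_1$ and $Q(\beta^{(p)}-b^\circ)\le C\chi\rho^{2p}$ decay faster than every power of $L$. Thus (1) holds, and Lemma 7 applies at the rank-one matrix $B_*=\beta^{(p)}$. Define
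$$
\mathcal S_p=\mathbb R^N\otimes\beta^{(p)},\qquad T_p=\mathbb R^p+\mathcal S_p,\qquad \mathcal C_p=T_p+\mathcal M_{m-1}(p).
$$
The lemma gives
$$
n\mathcal R_m(p)=\Phi(\mathcal C_p)+o_P(N+p). \tag{12}
$$

**Lemma 9 (Cost of the useful head).** *Uniformly over $q\le p\le L$, we have $\operatorname{cost}(\mathcal S_p)\sim\sigma^2DN$ and $\operatorname{cost}(T_p)\sim\Psi_1(p)$.*

*Proof.* Under (F), geometric decay shows that the Gram matrices of $Q$ and $\Omega$ in the basis $z^{jp}\beta^{(p)}$ are $Q(\beta)I+o(1)$ and $\Omega(\beta)I+o(1)$ in operator norm. This gives the first claim.

Under (P), equation (11) also holds for $\beta^{(p)}$ on the unit circle. Both Gram matrices therefore lie within factors $1\pm o(1)$ of those for an AR(1) series sampled every $p$ steps. In that series, take $0\le k<p$ and project the observation at lag $jp+k$ onto the sampled observations. By the Markov property, its coefficient on lag $jp$ is $\lambda^k$ if $j=N-1$, and otherwise
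$$
\lambda^k\,\frac{1-\lambda^{2(p-k)}}{1-\lambda^{2p}}\in[\lambda^k(1-k/p),\ \lambda^k].
$$
The trace in (8) is the sum of these coefficients over $j$. The cost is thus $N\sigma^2\{\sum_k\rho_e(k)\lambda^{|k|}+O(H^2/p)\}\sim\sigma^2DN$.

For the second claim, note that $\{v\in\mathbb R^p:\psi v\in\mathbb R^p\}$ has bounded codimension. Multiplication by $\psi$ maps it isometrically onto a subspace of bounded codimension in Euclidean $\mathbb R^p$, and commutes with $g$. On Euclidean $\mathbb R^p$, the compression of $g$ has trace $p\sigma^2$. Hence $\operatorname{cost}(\mathbb R^p)=p\sigma^2+O(\bar g)$.

The cross-Gram matrix of $\mathbb R^p$ and $\mathcal S_p$ has bounded rank, so the right side of (9) is $O(\bar g)$. Finally, $\bar g$ and $\sigma^2D$ are $o(p\sigma^2)$. This absorbs both errors and lets us replace $N$ by $L/p$. ∎

## E THE COST OF SURPLUS HEADS

### E.1 An inequality for Gaussian bilinear forms

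**Lemma 10.** *Let $W$ be a centered Gaussian $d_1\times d_2$ matrix. Let $v^2$ be the operator norm of the covariance of its entries, and let $\varsigma^2=\max\{\|\mathbb EWW^\top\|_{\rm op},\|\mathbb EW^\top W\|_{\rm op}\}$. Fix $M,M'\succ0$. With probability at least $1-e^{-t^2}$, for all $u,w$,*
$$
\begin{aligned}
2u^\top Ww\le{}&u^\top Mu+w^\top M'w+\operatorname{tr}\{M^{-1}\operatorname{Cov}(Ww)\}+\operatorname{tr}\{M'^{-1}\operatorname{Cov}(W^\top u)\}\\
&+C\{\sqrt{v\varsigma}\,\log^{3/4}(d_1+d_2)+vt\}(\|u\|^2+\|w\|^2).
\end{aligned}
$$

*Proof.* Let $\widetilde W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ and $\mathsf X=A_0+\widetilde W$, with $A_0$ deterministic and symmetric. Theorem 2.1 and Remark 2.6 of Bandeira et al. (2023) state that, with probability at least $1-e^{-t^2}$, the spectrum of $\mathsf X$ lies within $C\{\sqrt{v\varsigma}\log^{3/4}(d_1+d_2)+vt\}$ of the spectrum of its free model $\mathsf X_{\rm free}$. Lehner's formula, their Lemma 2.4, applied after adding a large multiple of the identity, gives
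$$
\max\operatorname{sp}(\mathsf X_{\rm free})=\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+A_0+\mathbb E\widetilde WZ\widetilde W).
$$
Choose $Z=\operatorname{diag}(M^{-1},M'^{-1})$ and $A_0=-Z^{-1}-\mathbb E\widetilde WZ\widetilde W$. The infimum is then at most zero. Evaluating the quadratic form of $\mathsf X$ at $(u,w)$ proves the claim. ∎

### E.2 The surplus term

Put $k=m-1\ge1$ and $a^\perp=a-P_{T_p}a$. By orthogonality,
$$
\Phi(\mathcal C_p)=\Phi(T_p)+\Phi',\qquad \Phi'=\Phi\big(\{B^\perp:B\in\mathcal M_k(p)\}\big). \tag{13}
$$

**Proposition 11 (Cost of surplus heads).** *Along any sequence of patch lengths with $p\sigma^2/(N\bar g)\to\xi\in(0,\infty)$, in probability,*
$$
\frac{\Phi'}{N\bar g}\to k\inf_{x>1}\Big\{x+\xi\int\frac x{x-t}\,d\nu(t)\Big\}.
$$

*Proof.* Here $p\asymp\sqrt{LH}$ and $N\gg\log^3L$. Divide $g,\sigma^2,\Omega$ by $\bar g$ and $\Xi$ by $\sqrt{\bar g}$. We may then assume $\bar g=1$, $\Omega\le Q$, and $H\sigma^2=O(1)$.

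*Step 1: separating the patch boundaries.* Let $\mathcal W$ consist of all $v\in\mathbb R^p$ such that
$$
\psi v\in\mathbb R^p,\qquad Q(v,\beta^{(p)})=0,\qquad Q(z^{jp}v,v')=0\quad(j\ne0,\ v'\in\mathbb R^p).
$$
The Hankel rank bounds show that its orthogonal complement $\mathcal V$ in $\mathbb R^p$ has bounded dimension. It contains $\beta^{(p)}$.

The spaces $\mathbb R^N\otimes\mathcal W$ and $\mathbb R^N\otimes\mathcal V$ are orthogonal, and on the first one $Q$ is a sum over rows. Since $T_p=\mathcal W\oplus(\mathcal V+\mathcal S_p)$, the map $a\mapsto a^\perp$ preserves $\mathbb R^N\otimes\mathcal V$. It fixes the elements of $\mathbb R^N\otimes\mathcal W$ whose first row is zero.

Multiplication by $\psi$ embeds $u\otimes\mathcal W$ isometrically in Euclidean $u\otimes\mathbb R^p$. For $\|u\|=1$ and every bounded even function $w\ge0$, this gives
$$
\operatorname{tr}(P_{u\otimes\mathcal W}\,w)\le p\int w\,|u(z^p)|^2 . \tag{14}
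$$
If $w$ is a trigonometric polynomial of degree below $p$, the right side equals $p\int w$.

*Step 2: the lower bound.* Restrict to matrices with zero first row and all other rows in $\mathcal W_0=\{v\in\mathcal W:\psi v\in\mathbb R^{p-H}\}$. In orthonormal coordinates, $\Xi$ restricts to a matrix $Y$ with $N-1$ rows. They are independent and identically distributed because $g$ has degree below $H$. By the Eckart–Young theorem, $\Phi'$ is at least the sum of the $k$ largest eigenvalues of $YY^\top$.

The row covariance is the compression of the Toeplitz matrix $\mathsf T$ of $g$, of order $p-H$, to a subspace of bounded codimension. Call its eigenvalues $\mu_i$. The diagonal entries of $\mathsf T^j$ lie in $[0,\sigma^2]$ and equal $\int g^j$ except within $jH$ positions of either end. By interlacing, $\sum_i\mu_i^j=p\int g^j+O_j(1)$ for each $j\ge1$. Hence $N^{-1}\sum_i\mu_i\delta_{\mu_i}\Rightarrow\xi\nu$.

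Fix $\delta\in(0,1)$ that is not an atom of $\nu$, and discard the eigendirections with $\mu_i\le\delta$. This decreases $YY^\top$ and leaves a number of columns proportional to $N$. By the Marchenko–Pastur theorem, the spectral distribution of $YY^\top/N$ converges. Let $\mathsf s$ be the Stieltjes transform of the limit. For $E$ to the right of its support, Silverstein and Choi (1995, Section 4) show that $x=-1/\mathsf s(E)$ lies outside the support of the population spectrum and satisfies
$$
E=x+\xi\int_{t>\delta}\frac x{x-t}\,d\nu(t).
$$
This $x$ is continuous in $E$ and tends to infinity with $E$. Since $1\in\operatorname{supp}\nu$, it exceeds one. The right edge of the limit law is therefore at least the infimum of the right side over $x>1$. The $k$ largest eigenvalues are at least this edge minus $o_P(1)$. The omitted integral is at most $\nu[0,\delta]/(1-\delta)$, so letting $\delta\to0$ proves the lower bound.

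*Step 3: a bilinear parametrization.* Modulo $T_p$, each element of $\mathcal M_k(p)$ can be written as $U(V+R)^\top$, where:

- $U\in\mathbb R^{N\times k}$ has orthonormal columns and zero first row;
- $V\in\mathcal W^k$;
- $R\in\mathcal V^k$ has columns Euclidean-orthogonal to $\beta^{(p)}$.

Define $F_R(U;V,\tau)=UV^\top+\tau(UR^\top)^\perp$. Then $\Phi'/N$ is the supremum of
$$
2N^{-1/2}\Xi(F)-Q(F),\qquad F=F_R(U;V,1). \tag{15}
$$
Fix $x>1$ and a constant $C_1>k\{x+\xi\int x/(x-t)\,d\nu\}+1$. It suffices to bound (15) when $Q(F)\le C_1$. Indeed, if $\Phi'/N>C_1$, rescaling gives a point with $Q(F)=C_1$ at which (15) is at least $C_1$.

The two terms of $F$ are orthogonal, and $UR^\top$ is Euclidean-orthogonal to $T_p$. Hence $Q(F)\le C_1$ implies
$$
\sum_aQ(v_a)\le C_1,\qquad \|R\|_{\mathrm F}^2\le Q\{(UR^\top)^\perp\}\le C_1 .
$$
The matrices $R$ thus lie in a ball of bounded dimension. Since $\chi\le L^{O(1)}$ and $\Phi(\mathbb R^L)=O_P(L)$, rounding $R$ to a net with $L^{O(1)}$ points changes (15) by $o_P(1)$ uniformly. It changes these constraints by $o(1)$.

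Fix $R$ in the net. On matrices $U$ with zero first row, and on pairs $(V,\tau)\in\mathcal W^k\times\mathbb R$, use the Hilbert norms
$$
|U|^2=\|U\|_{\mathrm F}^2+Q\{(UR^\top)^\perp\},\qquad |(V,\tau)|^2=\sum_aQ(v_a)+\tau^2 .
$$
The points under consideration have bounded norms. Let $W$ be the matrix of the bilinear form $N^{-1/2}\Xi(F_R)$ in orthonormal coordinates.

The linear extension of $F_R$ to the tensor product has norm at most $\sqrt k$, because its first term sums over $k$ heads and its second term is an orthogonal contraction. Thus $v^2\le k/N$ in Lemma 10. This gives $\mathbb E|Ww|^2\le k^2|w|^2$, while (14) gives $\mathbb E|W^\top U|^2\le N^{-1}(p\sigma^2+1)|U|^2$. Hence $\varsigma=O(1)$. With $t=\log L$, the error term of Lemma 10 is $o(1)$.

*Step 4: the choice of $M$ and $M'$.* Fix a small $\delta>0$. For a point $(U_0,V_0)$ under consideration, define the quadratic forms
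$$
\begin{aligned}
M&=x^{-1}\Omega\{F_R(\,\cdot\,;V_0,1)\}+\delta|\cdot|^2,\\
M'&=(Q-x^{-1}\Omega)\{F_R(U_0;\,\cdot\,)\}+\delta|\cdot|^2 .
\end{aligned}
$$
Both lie between $\delta I$ and $CI$. Their values at $U_0$ and $(V_0,1)$ add up to $Q(F)+O(\delta)$. The first trace in Lemma 10 is at most $kx$, since the covariance in it is at most $xM/N$.

Let $\mathcal S$ be the range of $F_R(U_0;\cdot)$, and put $\phi(t)=xt/(x-t)=\sum_{i\ge1}x^{1-i}t^i$. The second trace is at most $N^{-1}\operatorname{tr}\phi(P_{\mathcal S}gP_{\mathcal S})$. By Jensen's inequality for each eigenvector, this is at most $N^{-1}\operatorname{tr}\{P_{\mathcal S}\phi(g)\}$.

The space $\mathcal S$ is the orthogonal sum of $k$ spaces $u_a\otimes\mathcal W$ and at most one line. Apply (14) to each power $g^i$. The bound is $p\int g^i$ when $iH\le p$, and it is at most $p\sigma^2$ for all $i$ because $g^i\le g$. As $p/H\to\infty$, the second trace is at most
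$$
\frac{kp}N\int\phi(g)+o(1)=k\xi\int\frac x{x-t}\,d\nu(t)+o(1).
$$
If the inequality of Lemma 10 holds for this pair $(M,M')$, then (15) at $(U_0,V_0)$ is at most
$$
k\Big\{x+\xi\int\frac x{x-t}\,d\nu(t)\Big\}+O(\delta)+o(1). \tag{16}
$$

*Step 5: uniformity.* The forms $M,M'$ depend on the point, but they range over spaces of bounded dimension. To see this, let $\Omega_j$, $j\in\mathbb Z$, be the $p\times p$ blocks of $\Omega$. Beyond lag $H+O(1)$, the Fourier coefficients of $fg$ satisfy a linear recurrence of bounded order. The blocks $\Omega_j$ therefore span a space of bounded dimension.

Recall that $(UR^\top)^\perp\in\mathbb R^N\otimes\mathcal V$, and let $r_i$ be a basis of $\mathcal V$. Then $\Omega\{F_R(U;V,\tau)\}$ is a linear combination of
$$
v_a^\top\Omega_jv_b,\qquad \tau\,v_a^\top\Omega_jr_i,\qquad \tau^2,
$$
with coefficients quadratic in $U$. It is thus a sum of boundedly many products of a form in $U$ and a form in $(V,\tau)$. The same holds for $Q$.

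Both families of forms consequently have $\delta^3$-nets, in operator norm, whose size is bounded for fixed $\delta$. Rounding to these nets changes each inverse by at most $\delta$. Since $\varsigma=O(1)$, it changes the bound of Lemma 10 by $O(\delta)$. A union bound over these nets and the net for $R$ has failure probability at most $L^{O(1)}e^{-\log^2L}\to0$. Thus (16) holds at all points simultaneously. Let $\delta\to0$ and minimize over $x$. ∎

## F PATCH SELECTION

In (10), restricting to $x\ge1+\delta$ raises the infimum by at most $N\bar g\delta$, because the integral decreases in $x$. The normalized infimum is therefore continuous under weak convergence of $\nu_L$. We use this fact in the proofs below.

*Proof of Theorem 2.* By Lemma 8, $D\asymp H$. Hence $N+p=O\{\Psi_1(p)\}$ and $\Psi_1(p)\ge2\sigma^2\sqrt{DL}\gg\bar g\log L$. Lemma 9 and (4) give $\Phi(T_p)=\{1+o_P(1)\}\Psi_1(p)$ uniformly over $p\ge q$. Together with (12) and $\mathcal C_p\supset T_p$, this proves (a) for $m=1$ and (b) for $p\ge q$.

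Let $m\ge2$. Every sequence of patch lengths in the range of (a) has a subsequence to which Proposition 11 applies. Along it, (10) and (13) give $\Phi(\mathcal C_p)/\Psi_m(p)\to1$ in probability. By (4), $\mathbb E\Phi(\mathcal C_p)/\Psi_m(p)\to1$ as well. This deterministic ratio therefore converges uniformly over the range. Applying (4) again, and then (12), proves (a).

It remains to treat $p<q$. Work on the event (5), and on the event (4) for the subspaces $\mathcal S_{p'}$ with $q\le p'\le2q$. If $n\mathcal R_m(p)>\sigma^2L$, the claim holds because $D\le H$. Otherwise, choose a multiple $p'\in[q,2q]$ of $p$, and put $N'=\lfloor L/p'\rfloor$. Let $w\in\mathbb R^{p'}$ contain the first $p'$ coefficients of $\widehat B_p$. Then $\|w-\beta^{(p')}\|\lesssim\eta$.

Choose $u\in\mathbb R^{N'}$ so that $a_0=u(z^{p'})\beta^{(p')}(z)$ satisfies $Q(a_0)=1$ and $\Xi(a_0)=\Phi(\mathcal S_{p'})^{1/2}$. Then $\|u\|=O(1)$. Put $a=u(z^{p'})w(z)$. When $a$ is cut into patches of length $p$, every row is a multiple of a row of $\widehat B_p$. The whole line $\widehat B_p+\mathbb Ra$ is therefore feasible, and optimality gives
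$$
\widehat Q(\widehat B_p-b^\circ,a)=n^{-1/2}G(a).
$$
By Cauchy–Schwarz, $n\widehat Q(\widehat B_p-b^\circ)\ge G(a)^2/\widehat Q(a)$.

Equation (5), at patch length $p'$, gives $\widehat Q(a)=1+o(1)$ and $G(a)=\Xi(a_0)+o(\sqrt{N'+p'})$. Lemma 9 and (4) give $\Xi(a_0)^2\sim\sigma^2DN'$. Since $q^2=o(LH)$, we have $N'+p'=O(DN')$. Hence $n\mathcal R_m(p)\ge\{1-o(1)\}\sigma^2DL/(2q)$. ∎

*Proof of Theorem 3.* Expanding $x/(x-t)$ in powers of $t/x$ shows that the expression minimized in (10), with $N=L/p$, is jointly convex in $(\log p,\log x)$. Thus $\Lambda(L/p,p)$ is convex in $\log p$. It follows that $\Psi_m$ is strictly convex and coercive in $\log p$, so $p_m$ is unique.

By Lemma 8, locally uniformly in $c>0$,
$$
\frac{\Psi_m(c\sqrt{LH})}{\sigma^2\sqrt{LH}}\to\Upsilon(c)=c+\frac dc+(m-1)\inf_{x>1}\Big\{\frac{\kappa x}c+c\int\frac x{x-t}\,d\nu(t)\Big\}. \tag{17}
$$
The limit is also strictly convex and coercive in $\log c$. It has a unique minimizer $c_m$, and $p_m/\sqrt{LH}\to c_m$.

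Consider the normalized risk $n\mathcal R_m(p)/(\sigma^2\sqrt{LH})$ as a function of $c=p/\sqrt{LH}$. By Theorem 2(a), it converges to $\Upsilon$ in probability, uniformly on compact sets. By Theorem 2(b), it is at least $\{1-o_P(1)\}(c+d/c)$ for $p\ge q$. For $p<q$, it is at least a constant times $\sqrt{L/H}/\log^2L$, which diverges. Thus its minimum converges to $\Upsilon(c_m)$, and a sequence of points asymptotically attains this value exactly when it converges to $c_m$. ∎

*Proof of Corollary 4.* Under (P), $\Upsilon$ depends only on $m$ and $h$, and $c_1=\sqrt d$. At $p=\lfloor\sqrt L\rfloor$ we have $c\to0$, so both lower bounds in the preceding proof diverge. ∎

*Proof of Theorem 5.* Let $\widehat b$ be the ordinary least-squares coefficient. Equation (5) with $p=L$ gives $\widehat Q(\widehat b-b^\circ)\lesssim L/n$. Also $\mathbb E(y_t-x_t^\top b^\circ)^2\le\chi\epsilon^2$. The fitted values and residuals therefore differ from $y_t$ and $e_t$ by $O_P(K^C\epsilon)$ in empirical mean square.

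At lags below $H$, the sample autocovariances of the Gaussian series $y_t$ and $e_t$ have bias and variance $\lesssim1/n$. There are at most $K$ such lags, and both series have variance bounded away from zero. Hence
$$
|\widehat D-D|+|\widehat\sigma^2-\sigma^2|+\max|\widehat g-g|=O_P(K^C\sqrt\epsilon)=o_P(1).
$$
Since $\sigma^2\ge1$, the estimated versions of $D/H$, $\bar g/(H\sigma^2)$, and $\nu_L$ have the limits in Lemma 8, in probability. The estimated criterion therefore also satisfies (17). By convexity, $\widehat p/\sqrt{LH}\to c_m$ in probability, and Theorem 3 completes the proof. ∎
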